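# ADAPTIVE ESTIMATES OF A REGRESSION FUNCTION AND THEIR SHARP MEAN SQUARE RATES AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

## Summary

We construct an estimate of a regression function of one variable that requires only an upper bound $k$ on the order of smoothness. Its mean square error is studied for a fixed distribution, at points where the design density is positive and continuous and the conditional second moment is continuous. At almost every such point at which the regression function is smooth of integer order $s\le k$, the error is $O(n^{-2s/(2s+1)})$, with no logarithmic price for not knowing $s$. For real $s\le k$ it is $O((\lambda_n/n)^{2s/(2s+1)})$ at almost every such point, where $\lambda_n=\log\log\log n$ if the exceptional null set may depend on $s$, and $\lambda_n=\log\log n$ if it may not. No estimate improves either of these two orders for all distributions, even with uniform design and normal errors.

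*Key words and phrases:* Regression curve, adaptation, pointwise mean square error, almost everywhere, retraction, rates.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a real pair $(X,Y)$, where $X$ has density $g$ and $E|Y|<\infty$. To predict $Y$ at $X=x$ one estimates $r(x)=E(Y\mid X=x)$. Without a parametric model, the attainable accuracy depends on the smoothness of $r$ at $x$, which is seldom known.

Singh and Ahmad [16] estimate $h=rg$ and $g$ with a kernel of integer order $s$ and retract the ratio to $[-c_n,c_n]$, where $c_n\to\infty$. They assume that $g(x)>0$, that $h$ and $g$ are smooth of order $s$ at $x$, and that $p(u)=g(u)E(Y^2\mid X=u)$ is continuous at $x$. With the best windowwidths, their Theorem 3.1 bounds the mean square error by

$$O(c_n^2\,n^{-2s/(2s+1)}).\tag{1.1}$$

This is a statement about one distribution and one point, and the estimate depends on $s$.

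For known $s$, local polynomial fitting removes both $c_n$ and the smoothness of $g$, and the resulting rate is minimax (Stone [17], Fan [7]). For unknown $s$, the established pointwise rate is

$$O((\lambda_n/n)^{2s/(2s+1)})\tag{1.2}$$

with $\lambda_n=\log n$. Lepskii [13] and Brown and Low [1] showed that the logarithm cannot be avoided at a prescribed point, and Lepski and Spokoiny [14] obtained sharp constants. Regression versions are due to Goldenshluger and Nemirovski [9], Gaïffas [8], and Chatterjee, Goswami and Mukherjee [5], among others.

We show that, for each fixed distribution, the logarithm is needed only on a null set, and we determine what replaces it elsewhere. Consider points at which $g$ is positive, $g$ and $p$ are continuous, and $r$ is smooth of order $s\le k$. One estimate, depending only on $k$, satisfies (1.2) as follows.

| Points | Order $s$ | $\lambda_n$ |
|---|---|---|
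| almost all | integer | $1$ |
| almost all, null set depending on $s$ | real | $\log\log\log n$ |
| almost all, one null set for every $s$ | real | $\log\log n$ |
| all that satisfy the integrability condition (2.1) | real | $\log n$ |

The first row improves (1.1) outside a null set: it removes $c_n$, the smoothness of $g$ and the knowledge of $s$ together. The last row is the known rate. We prove that none of the last three rows can be improved. To our knowledge the first three rows, and the lower bounds for the second and third, are new.

The closest earlier results are on block thresholding (Hall, Kerkyacharian and Picard [10], Cai [3]). There, pooling neighbouring coefficients removes the logarithm from the integrated risk under smoothness on a whole interval, while the adaptive pointwise rate in [3] retains it. Cai, Low and Ma [4] allow a small set of exceptional points in confidence bands. Brown, Low and Zhao [2] study how fixed-distribution rates differ from uniform ones. We borrow the idea of pooling, together with thresholding (Donoho and Johnstone [6]), quadratic tests (Ingster [11]) and medians of independent estimates (Nemirovsky and Yudin [15]). The main additions are the covering argument of Lemma 3.5 and the constructions of Section 4.

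Section 2 defines the estimate. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 comments on their scope.

Limits are taken as $n\to\infty$. Null sets and $|I|$ refer to Lebesgue measure. Constants $C,c$, and those implied by $O$, may depend on the distribution, $x$, $s$ and $k$.

## 2. The estimator of the regression curve

We say that $r$ is *$s$-smooth at $x$* if $|r(u)-\pi(u)|\le C|u-x|^s$ for all $u$ near $x$, for some polynomial $\pi$ of degree less than $s$.

A *cell of level $j$* is an interval $[l2^{-j},(l+1)2^{-j})$ with $l$ an integer. The cell of level $j$ containing $x$ is denoted by $I_j$. We call $x$ *regular* if $g(x)>0$, $g$ and $p$ are continuous at $x$, and

$$\lim_{T\to\infty}\limsup_{j\to\infty}2^jE[(Y^2-T)_+;\,X\in I_j]=0.\tag{2.1}$$

Condition (2.1) holds at almost every point satisfying the other conditions, by Lebesgue's differentiation theorem applied for each integer $T$. It holds at all such points if $Y-r(X)$ is independent of $X$, or if a conditional moment of order greater than two is locally bounded.

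Fix an integer $k\ge1$. For a cell $I$ let $z_I(u)=(1,v,\dots,v^{k-1})'$, where $v=(u-\inf I)/|I|$. Let $P_I=\beta_I'z_I$ minimize $E[(Y-P(X))^2;X\in I]$ over polynomials of degree less than $k$. The vector $\Delta_I\in\mathbb R^{2k}$ lists the coefficients of $P_{I'}-P_I$, in the basis $z_{I'}$, for the two halves $I'$ of $I$. Put $d_I=|\Delta_I|_\infty$, with $d_I=0$ if these polynomials are not well defined. The increment

$$e_j=P_{I_{j+1}}(x)-P_{I_j}(x)$$

is a linear form in $\Delta_{I_j}$ with at most $k$ nonzero coefficients, all in $[0,1]$.

Write $\{y\}_c$ for the retraction of $y$ to $[-c,c]$, coordinatewise for vectors, and set

$$m=\lfloor\log_2n\rfloor,\qquad \mu=\lceil\log_2m\rceil,\qquad \nu=\lceil\log_2\mu\rceil,\qquad a=8(k+4),$$

$$\epsilon_j=2^{(j-m)/2},\qquad J_s=\frac m{2s+1},\qquad j_0=\lfloor J_k\rfloor,\qquad j_1=m-\lceil\sqrt m\,\rceil .$$

Here $\epsilon_j$ is the noise level on a cell of level $j$, and

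$$\epsilon_j=2^{-js}\,2^{(j-J_s)(s+1/2)}.\tag{2.2}$$

**Samples.** Draw independent Poisson numbers $N_1,N_2$ with mean $2^{m-2}$. The first $N_1$ observations form the *testing sample* and the next $N_2$ the *fitting sample*. If $N_1+N_2>n$, or if $n$ is too small for the definitions below, the estimate is zero.

Give every observation an independent uniform mark in $[0,1)$. To split a sample into $K$ *parts*, sort the marks into $K$ equal intervals. The parts are independent Poisson samples, and their restrictions to disjoint cells are independent. Least squares on a sample or a part gives $\hat P_I$, $\hat\beta_I$ and $\hat\Delta_I$; a singular fit is set to zero.

**Tests.** For $b\in\{\mu,\nu\}$ put $B=2^b$ and $R=B^{k+4}$. The cell $I_{j-ab}$ consists of $R^8$ cells $I$ of level $j$. Compute $\hat\Delta_I^{(1)},\hat\Delta_I^{(2)}$ from two parts of the testing sample. The test $T(j,b)$ *rejects* if

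$$R^{-8}\sum_I\big\langle\{\hat\Delta_I^{(1)}/\epsilon_j\}_R,\ \{\hat\Delta_I^{(2)}/\epsilon_j\}_R\big\rangle>B^2R^{-2}.\tag{2.3}$$

Let $\tilde\Delta_I$ be the coordinatewise median of the estimates from $2m+1$ parts of the testing sample. Level $j$ is *flagged* if, for some $i\in[j/3,j]$ and some cell $I\subset I_{i-a\nu}$ of level $i$,

$$|\tilde\Delta_I|_\infty>m\epsilon_i+2^{-(k+2)\nu}\epsilon_j^{\,i/j}.\tag{2.4}$$

**Thresholds.** Let $w_j=1+\min_{l=1,\dots,k}\lceil|j-J_l|\rceil$. For $j_0\le j<j_1$ define

$$q_j=\begin{cases}m&\text{if }T(j,\mu)\text{ accepts},\\ \min(\nu,w_j)&\text{if }T(j,\mu)\text{ rejects, and }T(j,\nu)\text{ rejects or }j\text{ is flagged},\\ \min(\mu,w_j)&\text{otherwise.}\end{cases}$$

Let $\hat g$ and $\hat p$ be the sums of $1$ and of $\min(Y_i^2,m)$ over the testing observations in $I_{\lfloor m/2\rfloor}$, each divided by $2^{m-2}|I_{\lfloor m/2\rfloor}|$. Put $\hat V=(1+\hat p)/\hat g^2$, which is infinite if $\hat g=0$.

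Let $\tilde e_j$ be the median of the estimates of $e_j$ from $2q_j+1$ parts of the fitting sample, and let

$$\hat e_j=\tilde e_j\,\mathbf 1\{|\tilde e_j|>c_k(\hat Vq_j)^{1/2}\epsilon_j\}.$$

The constant $c_k$ depends only on $k$ and is fixed in the proof of Lemma 3.2. With $\hat P_{I_{j_0}}$ computed from the whole fitting sample, the estimate is

$$\hat r(x)=\Big\{\hat P_{I_{j_0}}(x)+\sum_{j=j_0}^{j_1-1}\hat e_j\Big\}_n .\tag{2.5}$$

Averaging over $N_1,N_2$ and the marks gives a nonrandomized estimate whose mean square error is no larger.

## 3. Upper bounds for the pointwise mean square errors

Let $A_s$ be the set of regular points at which $r$ is $s$-smooth.

**THEOREM 3.1.** *Fix the distribution of $(X,Y)$. The estimate (2.5) satisfies*

$$E(\hat r(x)-r(x))^2=O\big((\lambda_n/n)^{2s/(2s+1)}\big)$$

*in each of the following cases.*

(i) *$\lambda_n=1$, for $s\in\{1,\dots,k\}$ and almost every $x\in A_s$. For $s=k$ this holds at every $x\in A_k$.*

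(ii) *$\lambda_n=\log\log\log n$, for each $s\in(0,k]$ and almost every $x\in A_s$.*

(iii) *$\lambda_n=\log\log n$, for all $s\in(0,k]$ and all $x\in A_s$ outside one null set that does not depend on $s$.*

(iv) *$\lambda_n=\log n$, for all $s\in(0,k]$ and all $x\in A_s$.*

The proof rests on five lemmas. In the first four, $x\in A_s$ is fixed, $n$ is large, $J=J_s$ and $V=(1+p(x))/g(x)^2$.

Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. Since $|\hat r|\le n$, such an event contributes $o(1/n)$ to the mean square error. We extend the data to an infinite independent sequence and disregard the negligible event $N_1+N_2>n$.

The number of fits that may enter (2.5) is at most a power of $m$. Their cells all lie in a neighbourhood of $x$ that shrinks with $n$. We may therefore assume that $g(x)/2\le g\le2g(x)$ and $p\le1+p(x)$ on these cells.

**LEMMA 3.1.** *Let $\hat\Delta_I$ be one of these fits, computed from a sample or part of mean size $\lambda$, and put $N=\lambda|I|$. There is a random vector $\xi_I$, depending only on the observations of that sample or part in $I$, such that $\hat\Delta_I=\Delta_I+\xi_I$ outside a negligible event and*

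$$E|\xi_I|^2\le c_k'V/N,\qquad|E\xi_I|\le CN^{-3/4}.$$

*Here $c_k'$ depends only on $k$. The same holds for $\hat\beta_I$. Moreover, $V/2\le\hat V\le2V$ outside a negligible event.*

PROOF. With sums over the observations in $I$, put

$$G=|I|^{-1}\int_Iz_Iz_I'g,\qquad\hat G=N^{-1}\sum z_I(X_i)z_I(X_i)',\qquad W=N^{-1}\sum z_I(X_i)(Y_i-P_I(X_i)).$$

The least eigenvalue of $G$ is at least $g(x)$ times a positive constant depending only on $k$. The normal equations give $EW=0$. By the variance formula for Poisson sums and the minimizing property of $P_I$,

$$E|W|^2\le\frac k{N|I|}E[(Y-P_I(X))^2;X\in I]\le\frac{k(1+p(x))}N .$$

Let $F=\{\|\hat G-G\|\le N^{-1/4}\}$. Bernstein's inequality gives $P(F^c)\le C\exp(-cN^{1/2})$, which is negligible because $N\ge c2^{\sqrt m}/m$. On $F$ we have $\hat\beta_I-\beta_I=\hat G^{-1}W$, $\|\hat G^{-1}\|\le2\|G^{-1}\|$ and $\|\hat G^{-1}-G^{-1}\|\le CN^{-1/4}$.

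Thus $\mathbf 1_F\hat G^{-1}W$ has the required second moment. Its mean equals $E[(\mathbf 1_F\hat G^{-1}-G^{-1})W]$, which is $O(N^{-3/4})$ by the Cauchy–Schwarz inequality. This proves the claim for $\hat\beta_I$. The claim for $\hat\Delta_I$ follows because it is a fixed linear function of the three fits on $I$ and its halves.

Finally, $E\hat g\to g(x)$, and $E\hat p\to p(x)$ by (2.1). The summands are bounded by $m$ and their expected number is of order $n^{1/2}$. By Bernstein's inequality, any fixed deviation of $\hat g$ or $\hat p$ is negligible. ∎

From now on we replace each fit by the version supplied by Lemma 3.1. This changes $\hat r(x)$ only on a negligible event.

**LEMMA 3.2.** *Conditionally on the testing sample, if $V/2\le\hat V\le2V$, then*

$$\|\hat e_j-e_j\|_2\le C\min(|e_j|,q_j^{1/2}\epsilon_j)+C2^{-3aq_j}\epsilon_j .\tag{3.1}$$

*Outside a negligible event, all the medians in (2.4) satisfy*

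$$|\tilde\Delta_I-\Delta_I|_\infty\le m\epsilon_i .\tag{3.2}$$

PROOF. Let $Z$ be the median of $2q+1$ independent variables with second moments at most $v$, where $q\ge1$. If $|Z|>t$, then at least $q+1$ of them exceed $t$ in modulus. Hence $P(|Z|>t)\le(4v/t^2)^{q+1}$, and integration gives

$$E[Z^2;|Z|>t]\le8v(4v/t^2)^q,\qquad EZ^2\le12v .$$

Taking $q=m$, $v=Cm\epsilon_i^2$ and $t=m\epsilon_i$ in the probability bound proves (3.2).

For $Z=\tilde e_j-e_j$, Lemma 3.1 allows $v=12kc_k'Vq_j\epsilon_j^2$. Let $\tau$ be the threshold in the definition of $\hat e_j$, and fix $c_k^2=384kc_k'4^{3a+1}$. Then $16v/\tau^2\le4^{-3a-1}$.

We always have $|\hat e_j-e_j|\le|Z|+\tau$, whose norm is at most $Cq_j^{1/2}\epsilon_j$. This proves (3.1) when $|e_j|>\tau/2$. When $|e_j|\le\tau/2$,

$$|\hat e_j-e_j|\le|e_j|+|Z|\mathbf 1\{|Z|>\tau/2\},$$

and the last term has norm at most $Cq_j^{1/2}2^{-(3a+1)q_j}\epsilon_j\le C2^{-3aq_j}\epsilon_j$. ∎

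**LEMMA 3.3.** (a) *If $d_I\le\epsilon_j/R$ for all the cells in (2.3), then $T(j,b)$ rejects with probability at most $e^{-B^2}$.*

(b) *If $d_I\ge B^{-k-1}\epsilon_j$ for a fraction at least $B^{-3}$ of them, then $T(j,b)$ accepts with probability at most $e^{-B^2}$.*

PROOF. A coordinate of $\hat\Delta_I^{(1)}/\epsilon_j$ has the form $\theta+\zeta$, where $\theta$ is the corresponding coordinate of $\Delta_I/\epsilon_j$. By Lemma 3.1, $E\zeta^2\le C$ and $|E\zeta|\le CN^{-1/4}\le1/R$. For $|\theta|\le1$ it follows that

$$|E\{\theta+\zeta\}_R-\theta|\le|E\zeta|+E(\theta+\zeta)^2/R\le C/R .$$

Since retraction is monotone, $|E\{\theta+\zeta\}_R|\ge B^{-k-1}/2$ whenever $|\theta|\ge B^{-k-1}$.

The two parts are independent and identically distributed, so each summand in (2.3) has mean $|E\{\hat\Delta_I^{(1)}/\epsilon_j\}_R|^2\ge0$. The statistic therefore has mean at most $CR^{-2}$ in case (a), and at least $B^{-2k-5}/4=B^3R^{-2}/4$ in case (b). In both cases an error requires a deviation of at least $B^2R^{-2}/2$.

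The $R^8$ summands are independent and bounded in modulus by $2kR^2$. Hoeffding's inequality bounds the error probability by $\exp(-B^4/(32k^2))\le e^{-B^2}$. ∎

**LEMMA 3.4.** (a) *For $j\ge j_0$, $|e_j|+|P_{I_j}(x)-r(x)|\le C2^{-js}$.*

(b) *If $j\ge J+2ab$, the hypothesis of Lemma 3.3(a) holds.*

(c) *If $j\ge J+3a\nu$ and (3.2) holds, level $j$ is not flagged.*

PROOF. Let $\pi$ be the polynomial in the definition of $s$-smoothness; its degree is less than $k$. The coefficient vector of $P_I-\pi$ is $G^{-1}|I|^{-1}\int_Iz_I(r-\pi)g$. It is $O(2^{-ls})$ if $I\subset I_l$ and $l$ is large. This gives (a), and also

$$d_I\le C2^{-ls}\qquad(I\subset I_l).\tag{3.3}$$

In (b), (2.2) and (3.3) give

$$d_I/\epsilon_j\le C2^{abs}2^{-2ab(s+1/2)}\le CR^{-8}\le1/R .$$

In (c), (2.2) and $i/j\ge1/3$ give $\epsilon_j^{i/j}\ge2^{-(i-a\nu)s}2^{a\nu/2}$. Since $a/2>k+2$, (3.3) shows that $d_I\le2^{-(k+2)\nu}\epsilon_j^{i/j}$. With (3.2), this excludes (2.4). ∎

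The next lemma is deterministic. It shows that, at almost every point, a coefficient large enough to matter is accompanied by others that the tests or the flag can detect.

**LEMMA 3.5.** (a) *There is a null set $\mathcal N$ with the following property. If $x\notin\mathcal N$, $m$ is large, $j_0\le j<j_1$ and $d_{I_j}>\epsilon_j$, then the hypothesis of Lemma 3.3(b) holds with $b=\mu$.*

(b) *For each $s\in(0,k]$ there is a null set $\mathcal N_s$ with the following property. If $x\notin\mathcal N_s$, $m$ is large, $J_s-\nu<j\le J_s$ and $d_{I_j}>\epsilon_j$, then either the hypothesis of Lemma 3.3(b) holds with $b=\nu$, or*

$$d_I>2m\epsilon_i+2^{-(k+2)\nu}\epsilon_j^{\,i/j}\tag{3.4}$$

*for some $i\in[j/3,j]$ and some cell $I\subset I_{i-a\nu}$ of level $i$.*

PROOF. It suffices to work inside one cell of level zero.

(a) For given $m$ and $j$, the points at which the assertion fails fill a fraction at most $2^{-3\mu}\le m^{-3}$ of each cell of level $j-a\mu$. Their union over $j$ has measure at most $m^{-2}$. Apply the Borel–Cantelli lemma in $m$.

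(b) We treat together all $m$ with the same $\mu$. Put $B=2^\nu$, so that $\mu\le B<2\mu$. Call a cell $I$ of level $i$ *marked* if

$$\frac{2^\mu}{3(2s+1)}\le i\le\frac{2^\mu}{2s+1},\qquad d_I\ge2^{-is}B^{-k-1}.$$

The *block* of a cell of level $i$ is its ancestor of level $i-a\nu$. Call a marked cell of level $j$ *hidden* if both of the following hold:

1. less than a fraction $B^{-3}$ of the level-$j$ cells in its block are marked;
2. it does not lie in the block of any marked cell of level at most $j-4\mu$.

Suppose that a point lies in the blocks of hidden cells of levels $i<j$. These blocks are nested, so condition 2 gives $i>j-4\mu$. Thus each point lies in at most $4\mu$ blocks of hidden cells, and the lengths of these blocks sum to at most $4\mu$. By condition 1, the hidden cells cover a set of measure at most

$$4\mu B^{-3}\le4\mu^{-2}.$$

By the Borel–Cantelli lemma in $\mu$, almost every $x$ lies in no hidden cell once $\mu$ is large.

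Take such an $x$, and let $j$ be as in the statement. Since $2^{\mu-1}<m\le2^\mu$, the level $j$ is in the range allowed for marked cells. By (2.2), $2^{-js}B^{-k-1}\le\epsilon_j\le2^{-js}$. Hence $I_j$ is marked, and one of conditions 1 and 2 fails for it.

If condition 1 fails, the hypothesis of Lemma 3.3(b) holds. If condition 2 fails, there is a marked cell $I\subset I_{i-a\nu}$ of level $i$, with $j/3\le i\le j-4\mu$. By (2.2),

$$\epsilon_i\le2^{-is}m^{-2},\qquad\epsilon_j^{\,i/j}\le2^{-is}.$$

The right side of (3.4) is therefore at most $2^{-is}(2/m+B^{-k-2})<2^{-is}B^{-k-1}\le d_I$. ∎

PROOF OF THEOREM 3.1. Let $\Omega$ be the event that $V/2\le\hat V\le2V$, that (3.2) holds, and that every test $T(j,\mu)$ to which Lemma 3.3 applies gives the correct answer. It depends only on the testing sample. Its complement is negligible, since $e^{-4^\mu}\le e^{-m^2}$.

Write $\epsilon_J=2^{-Js}\asymp n^{-s/(2s+1)}$. For large $n$ the retraction in (2.5) does not increase the error, and $j_0\le J\le j_1$. Telescoping, Lemmas 3.1, 3.2 and 3.4(a), and Minkowski's inequality give

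$$\|\hat r(x)-r(x)\|_2\le C\epsilon_J+C\sum_j\epsilon_j\|2^{-3aq_j}\mathbf 1_\Omega\|_2+C\sum_jS_j,\tag{3.5}$$

where the sums run over $j_0\le j<j_1$ and

$$S_j=\|\min(|e_j|,q_j^{1/2}\epsilon_j)\mathbf 1_\Omega\|_2\le C2^{-js}.$$

*The first sum.* We claim that

$$\|2^{-3aq_j}\mathbf 1_\Omega\|_2\le C2^{-\ell}\qquad\text{for }\ell=j-J>0.\tag{3.6}$$

If $\ell\ge2a\mu$, Lemma 3.4(b) gives $q_j=m\ge\ell$ on $\Omega$.

Let $\ell<2a\mu$. Every $J_l$ with $l\ne s$ is at distance of order $m$ from $J$, so $w_j\ge\ell$. Consequently $3aq_j\ge\ell$, unless $\ell>3a\nu$ and either $T(j,\nu)$ rejects or $j$ is flagged. By Lemmas 3.3 and 3.4, the part of $\Omega$ on which this exception occurs has probability at most $e^{-\mu^2}\le C4^{-2a\mu}\le C4^{-\ell}$. This proves (3.6).

Since $\epsilon_j=2^{(j-J)/2}\epsilon_J$, the first sum in (3.5) is $O(\epsilon_J)$ at every $x\in A_s$.

*The second sum.* The terms with $j>J-1$ sum to $O(\epsilon_J)$. If $s=k$ there are no others, which proves the last assertion of (i). For the remaining cases we use the inequality

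$$\sum_j\min(2^{-js},q^{1/2}\epsilon_j)\le Cq^{s/(2s+1)}\epsilon_J\qquad(q\ge1),\tag{3.7}$$

obtained by splitting the sum at $j=J-(\log_2q)/(2s+1)$. Since $q_j\le m$, part (iv) follows.

Now let $x\notin\mathcal N$. If $d_{I_j}\le\epsilon_j$, then $S_j\le k\epsilon_j$. Otherwise $T(j,\mu)$ rejects on $\Omega$, by Lemma 3.5(a). In either case

$$S_j\le C\min(\mu,w_j)^{1/2}\epsilon_j .\tag{3.8}$$

Together with (3.7) for $q=\mu$, this proves (iii). If $s$ is an integer, then $w_j\le J-j+2$ for $j\le J$. So (3.8) gives $\sum_{j\le J}S_j=O(\epsilon_J)$, which proves (i).

Finally let $x\notin\mathcal N\cup\mathcal N_s$. By (3.8),

$$\sum_{j\le J-\nu}S_j\le C\mu^{1/2}2^{-\nu/2}\epsilon_J\le C\epsilon_J .$$

Suppose that $J-\nu<j\le J$ and $d_{I_j}>\epsilon_j$. By Lemma 3.5(b), either $T(j,\nu)$ rejects with probability at least $1-e^{-\mu^2}$, or (3.4) holds and $j$ is flagged on $\Omega$. Hence

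$$S_j^2\le(\nu+\mu e^{-\mu^2})\epsilon_j^2\le C\nu\epsilon_j^2 .$$

The same bound holds if $d_{I_j}\le\epsilon_j$. Inequality (3.7) with $q=\nu$ now proves (ii). ∎

**COROLLARY 3.1.** *Let $s\le k$ be a positive integer. At almost every $x$ such that $g(x)>0$, $p$ is continuous at $x$, and $h$ and $g$ have derivatives of order $s$ continuous at $x$,*

$$E(\hat r(x)-r(x))^2=O(n^{-2s/(2s+1)}).$$

*If $k=s$, this holds at every such point that satisfies (2.1).*

PROOF. At these points $r=h/g$ is $s$-smooth, and almost all of them are regular. Apply Theorem 3.1(i). ∎

## 4. Lower bounds for the pointwise mean square errors

In this section $X$ is uniform on $[0,1]$, and $Y-r(X)$ is standard normal and independent of $X$. If $r$ is continuous, every point of $(0,1)$ is regular. Let $T_n(x)$ be any sequence of estimates, jointly measurable in $x$ and the data. We consider the property

$$\limsup_{n\to\infty}\,(n/\lambda_n)^{2s/(2s+1)}E_r(T_n(x)-r(x))^2>0.\tag{4.1}$$

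**THEOREM 4.1.** *Let $0<s_0<s_1$, and suppose that $[s_0,s_1]$ contains no integer.*

(a) *There are $s\in[s_0,s_1]$ and a continuous $r$, which is $s$-smooth almost everywhere, such that (4.1) holds with $\lambda_n=\log\log\log n$ on a set of positive measure.*

(b) *There are a measurable function $s(\cdot)$ with values in $[s_0,s_1]$ and a continuous $r$, which is $s(x)$-smooth at almost every $x$, such that (4.1) holds with $s=s(x)$ and $\lambda_n=\log\log n$ on a set of positive measure.*

(c) *Let $x\in(0,1)$, $s>0$ and $\gamma>2s/(2s+1)$. Suppose that the mean square error of $T_n(x)$ is $O(n^{-\gamma})$ for every infinitely differentiable $r$. Then (4.1) holds with $\lambda_n=\log n$ for some continuous $r$ that is $s$-smooth at $x$.*

Part (c) is a fixed-distribution form of the result of [13] and [1]. The first lemma below is a version of their two-point argument. Put $\kappa=s_0/2$.

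**LEMMA 4.1.** *Let $0<s_0<s_1$ be arbitrary, $t\in[s_0,s_1]$ and $D_0\le D\le2^j$. Put*

$$\alpha=2^{-jt},\qquad A=\frac{\kappa\log D}{4(2s_1+1)},\qquad n=\lceil A2^{j(2t+1)}\rceil .$$

*Suppose that $f_1(x)-f_0(x)=\alpha$, that $|f_1-f_0|\le\alpha$, and that $f_1=f_0$ outside a set of measure $2^{1-j}$. Say that case (M) occurs if $P_{f_1}\{T_n(x)\le f_1(x)-\alpha/2\}\ge1/2$, and case (F) otherwise. Then, for $s\in[s_0,s_1]$,*

$$E_r(T_n(x)-r(x))^2\ge c\,(n^{-1}\log D)^{2s/(2s+1)}\tag{4.2}$$

*under either of the following conditions:*

- *case (M) occurs, $\|r-f_1\|_\infty\le n^{-2}$ and $s\ge t-1/j$;*
- *case (F) occurs, $\|r-f_0\|_\infty\le n^{-2}$ and $s\ge t+(\kappa\log_2D-1)/j$.*

*The constants $D_0$ and $c>0$ depend only on $s_0,s_1$.*

PROOF. Take $D_0$ so large that $A\ge1$ and $j\ge3$. For the laws of the whole sample,

$$E_{f_0}\Big(\frac{dP_{f_1}}{dP_{f_0}}\Big)^2=\Big(\int_0^1e^{(f_1-f_0)^2}\Big)^n\le\exp(4n2^{-j}\alpha^2)\le e^{8A}.$$

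In case (F), the Cauchy–Schwarz inequality therefore gives

$$P_{f_0}\{T_n(x)>f_0(x)+\alpha/2\}\ge e^{-8A}/4 .$$

Now change the regression function by at most $n^{-2}\le\alpha/4$. By Pinsker's inequality, probabilities change by at most $n^{-3/2}\le e^{-8A}/8$; here we used $n\ge2^j$ and $e^{8A}\le2^{j/2}$. The mean square error is thus at least $\alpha^2/64$ in case (M), and at least $\alpha^2e^{-8A}/128$ in case (F). Finally,

$$(A/n)^{2s/(2s+1)}\le\alpha^2\,2^{-2j(s-t)/(2s+1)},$$

and the right side is at most $4\alpha^2$ and $4\alpha^2e^{-8A}$ in the respective cases. ∎

Fix an infinitely differentiable $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $[1/4,3/4]$ and to $0$ outside $(0,1)$. The *bump* on a cell $I$ is $\varphi_I(u)=\varphi((u-\inf I)/|I|)$.

**LEMMA 4.2.** *Let $r=\sum_I\alpha_I\varphi_I$, summed over cells in $[0,1)$, with heights $\alpha_I\ge0$. Suppose that, along the cells containing any given point, each nonzero height is at most half the preceding nonzero height. If $s>0$ is not an integer and*

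$$\alpha_I\le C\max(|I|,\operatorname{dist}(x,I))^s\quad\text{for all }I,\tag{4.3}$$

*then $r$ is $s$-smooth at $x$.*

PROOF. Let $\pi$ be the sum of the Taylor polynomials at $x$, of degree $\lfloor s\rfloor$, of the terms of $r$. Only cells containing $x$ contribute, and the sum converges by (4.3). Put $\rho=|u-x|$.

The cells with $|I|\le\rho$ contribute at most $2C\rho^s$ to $r(u)$, by (4.3) and the halving of heights. Their contribution to $|\pi(u)|$ is at most

$$C\sum_{2^{-j}\le\rho}\ \sum_{l<s}2^{-j(s-l)}\rho^l\le C\rho^s .$$

Among the cells with $|I|>\rho$, only those containing $x$ or $u$ matter, and there are at most two at each level. Their Taylor remainders sum to at most

$$C\rho^{\lceil s\rceil}\sum_{2^{-j}>\rho}2^{j(\lceil s\rceil-s)}\le C\rho^s .\qquad∎$$

PROOF OF THEOREM 4.1. **(a)** Let $j_i=2^{i^2}$, and let $D_i$ be the power of two in $(i/2,i]$. We construct $r$ and $s$ together, in stages. Start with a large index $i$, the function $f=0$ and the exponent $t=s_0$.

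*One stage.* At the stage with index $i$, group the cells of level $j_i$ into consecutive blocks of $D_i$ cells. A *pattern* $\omega$ selects one cell from each block. Let $U(\omega)$ be their union, which has measure $1/D_i$, and put

$$f_\omega=f+2^{-j_it}\sum_{I\in\omega}\varphi_I .$$

Let $\omega^x$ be obtained from $\omega$ by moving the selection in the block of $x$ to the cell of $x$. If $x$ is in the middle half of an unselected cell, Lemma 4.1 applies with $f_0=f_\omega$, $f_1=f_{\omega^x}$, $j=j_i$ and $D=D_i$.

Choose $x$ and $\omega$ independently and uniformly. The lemma applies with probability at least $1/4$, so one of its two cases has probability at least $1/8$. Given $x$, the pattern $\omega^x$ is uniform among those selecting the cell of $x$. Also, case (M) depends only on $(x,\omega^x)$. By Fubini's theorem there are a pattern $\omega$ and a set $F_i$ such that one of the following holds.

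- **Type F:** $|F_i|\ge1/8$, and case (F) occurs on $F_i$ with $f_0=f_\omega$.
- **Type M:** $F_i\subset U(\omega)$, $|F_i|\ge1/(8D_i)$, and case (M) occurs on $F_i$ with $f_1=f_\omega$.

Write $U_i=U(\omega)$ and replace $f$ by $f_\omega$. After a stage of type M, keep $t$ and pass to index $i+1$. After a stage of type F, increase $t$ by $\kappa(\log_2D_i)/j_i$ and pass to index $4i$.

*The risk.* Let $r$ and $s$ be the limits of $f$ and $t$. Since $j_{i+1}=2^{2i+1}j_i$, a large initial index ensures that $s\in[s_0,s_1]$ and that $r$ is continuous. It also ensures that the stages after index $i$ change $t$ by at most $1/j_i$ and $f$ by at most $n_i^{-2}$, where $n_i$ is the sample size of Lemma 4.1 at that stage. Hence (4.2) holds on $F_i$ with $n=n_i$. Moreover,

$$\log D_i\asymp\log i\asymp\log\log\log n_i .$$

If infinitely many stages have type F, then $|\limsup F_i|\ge1/8$. Otherwise all large indices occur and have type M, so that $\sum|F_i|=\infty$. The sets $U_i$ are pairwise independent, because each is a union of blocks of any later stage. Thus, for large $i\ne l$,

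$$|F_i\cap F_l|\le|U_i||U_l|\le64|F_i||F_l| .$$

The lemma of Kochen and Stone [12] states that, when $\sum|F_i|=\infty$,

$$|\limsup F_i|\ge\limsup_{N\to\infty}\frac{(\sum_{i\le N}|F_i|)^2}{\sum_{i,l\le N}|F_i\cap F_l|}.$$

Here the right side is at least $1/64$. In both cases (4.1) holds on a set of positive measure.

*Smoothness.* At a stage of type M the heights satisfy $\alpha_I\le2|I|^s$. At a stage of type F they satisfy

$$\alpha_I\le2D_i^\kappa|I|^s\le2(D_i^{1/2}|I|)^s .$$

The points within distance $D_i^{1/2}2^{-j_i}$ of $U_i$ have measure at most $3D_i^{-1/2}$. These measures are summable over the stages of type F, whose indices grow geometrically. By the Borel–Cantelli lemma, (4.3) holds at almost every $x$, finitely many stages being absorbed in $C$. Lemma 4.2 completes the proof of (a).

**(b)** Let $D_1$ be a large power of two, and now put $D_{i+1}=D_i^5$. We construct a random function in rounds.

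*One round.* Write $D=D_i$. Round $i$ has steps $l=1,\dots,D$, at levels

$$j_{i,l}=D^4+lD^2\le2D^4 .$$

At step $l$, group the cells of level $j_{i,l}$ into consecutive blocks of $D$ cells. The first cell of a block is a *site*, unless it lies in a site of an earlier step of the same round. The sites of a round are disjoint, and their total length is $1-(1-1/D)^D\ge1/2$.

Give the sites independent fair variables $\omega_I\in\{0,1\}$, and start from $\sigma_0\equiv(s_0+s_1)/2$. On a site $I$ of round $i$ and step $l$, the function $\sigma_{i-1}$ is constant, and we put

$$t_I=\sigma_{i-1}-lD^{-3},\qquad\alpha_I=\omega_I|I|^{t_I},\qquad\sigma_i=t_I+(1-\omega_I)\frac{\kappa\log_2D}{j_{i,l}} .$$

Outside the sites of the round put $\sigma_i=\sigma_{i-1}-(D+1)D^{-3}$. Then $\sigma_i$ is constant on cells of level $j_{i,D}$, and $|\sigma_i-\sigma_{i-1}|\le2D^{-2}$.

Let $r=\sum\alpha_I\varphi_I$ and $s(x)=\lim\sigma_i(x)$. For large $D_1$, all exponents lie in $[s_0,s_1]$, the function $r$ is continuous, the heights halve as required in Lemma 4.2, and

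$$|s(x)-\sigma_i(x)|\le3D_i^{-10}\le1/j_{i,l}.\tag{4.4}$$

*The risk.* Fix $x$ in the middle half of a site $I$ of round $i$. Condition on all variables of rounds up to $i$ except $\omega_I$. Let $f_0,f_1$ be the sums of the bumps of these rounds when $\omega_I=0,1$. They differ only by the bump on $I$, so Lemma 4.1 applies with $t=t_I$, and $\log D_i\asymp\log\log n$. The later rounds change the function by at most $2^{1-s_0D_i^{20}}\le n^{-2}$.

By (4.4), the bound (4.2) holds with $s=s(x)$ if $\omega_I=1$ in case (M), and if $\omega_I=0$ in case (F). It thus holds with conditional probability at least $1/2$. Let $F_i$ be the random set of points at which round $i$ yields (4.2) in this way. Then $E|F_i|\ge1/8$. By Fatou's lemma, $E|\limsup F_i|\ge1/8$, and we fix a realization with $|\limsup F_i|>0$.

*Smoothness.* By the Borel–Cantelli lemma, almost every $x$ has the following property for all large $i$: for each level $j$ of round $i$, it is at distance at least $2^{-j-D_i}$ from the endpoints of $I_j$. Fix such an $x$. We verify (4.3), with $s=s(x)$, for a site $I'$ of a large round $i$, having step $l'$, level $j'$ and $\omega_{I'}=1$.

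Suppose first that $I'$ lies outside the cell of $x$ at the last level of round $i-1$. Then $\operatorname{dist}(x,I')\ge2^{-3D_{i-1}^4}$, whereas $\alpha_{I'}\le2^{-s_0D_{i-1}^{20}}$. So (4.3) holds.

Otherwise $\sigma_{i-1}$ has the same value at $x$ as on $I'$. Let $I$ be the site of round $i$ containing $x$, with step $l$ and level $j$; put $l=D+1$ if there is none. There are three cases.

- If $l'<l$, then $s(x)\le t_{I'}$, because $D^{-3}\ge\kappa D^{-4}\log_2D+3D^{-10}$. Hence $\alpha_{I'}\le|I'|^{s(x)}$.
- If $l'=l$ and $I'=I$, then (4.4) gives $\alpha_{I'}\le2|I'|^{s(x)}$. If $l'=l$ and $I'\ne I$, then $\operatorname{dist}(x,I')\ge(D-1)|I'|$ and $\alpha_{I'}\le2D^\kappa|I'|^{s(x)}$, which suffices.
- If $l'>l$, then $I'$ is disjoint from $I$, so $\operatorname{dist}(x,I')\ge2^{-j-D}$. Also
$$j't_{I'}\ge jt_I+s_0D^2-2D\ge(j+D)s(x).$$
Hence $\alpha_{I'}\le\operatorname{dist}(x,I')^{s(x)}$.

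The finitely many remaining sites are absorbed in $C$, and Lemma 4.2 proves (b).

**(c)** Use Lemma 4.1 with $s_0=t=s$, $s_1=2s$ and $D=2^{\theta j}$. Choose $\theta\in(0,1)$ so small that $s'=s+\kappa\theta$ satisfies $2s'/(2s'+1)<\gamma$. For an infinitely differentiable $f_0$ put

$$f_1(u)=f_0(u)+2^{-js}\varphi(\tfrac12+2^j(u-x)).$$

For large $j$, case (F) is impossible, since (4.2) with $r=f_0$ and exponent $s'$ would contradict the hypothesis. Hence case (M) occurs.

Start from zero and repeat this step, taking the levels to grow so fast that later bumps add at most $n^{-2}$ at each stage. The limit $r$ satisfies (4.2) infinitely often, with $\log D\asymp\log n$. Each bump is constant within distance $2^{-j-2}$ of $x$, so $|r(u)-r(x)|\le C|u-x|^s$. ∎

*Remark 4.1.* Parts (a) and (b) show that no estimate can replace $O$ by $o$ in parts (ii) and (iii) of Theorem 3.1. Part (c) does the same for (iv). It also shows that, when $k\ge2$, no estimate satisfies (i) without an exceptional set.

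## 5. Concluding remarks

The integers enter the estimate only through $w_j$, and the proof uses only that there are finitely many of them. They may be replaced by any finite subset of $(0,k]$ chosen in advance. By Theorem 4.1(a), they cannot be replaced by an interval.

Like (1.1), the results concern a fixed distribution and smoothness at individual points. The constants and the null sets depend on the distribution, so there is no conflict with the uniform lower bounds of [13] and [1]. The functions in Theorem 4.1 need not satisfy a uniform Hölder condition of order $s$, and we claim no such lower bound under that stronger assumption.

The constants in Section 2 were chosen to keep the proofs short and are far too large for practical use. The theorems determine the orders of the mean square errors, but not their leading constants.
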